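# On the Limits of Snapshot Reduction for Reweighted Atomic Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reweighted atomic-norm minimization (RAM) solves a sequence of semidefinite programs whose size grows with the number of snapshots. Yang and Xie showed that this number can be lowered to the rank of the data, and hence to the number $M$ of sensors. This paper studies how much further it can be lowered by a reduction that is valid for all weights at once. For exact reduction the answer is obtained for every linear array. The rank is optimal unless the array is mirror symmetric, in which case the optimum is half the rank of the forward-backward data, rounded up. The answer changes if the noise budget may be perturbed by a fraction $\delta$ of the data energy. On a uniform array $O(\delta^{-1}\log^2M)$ snapshots then suffice, and order $\min\{\delta^{-1},M\}$ are necessary in the worst case. For fixed $\delta<1/6$, $O(\sqrt{M\log N})$ snapshots suffice on every array of aperture $N$, and more than $\sqrt{M/3}$ can be necessary after only $O(\sqrt M)$ sensors are removed from a uniform array.

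## I. Introduction

In direction of arrival estimation with a linear array, $M\ge2$ sensors occupy a subset $\Omega$ of the positions $0,\dots,N-1$. A source of frequency $f$ has the steering vector
$$a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T.$$
The data matrix $Y\in\mathbb C^{M\times L}$ consists of the rows in $\Omega$ of $\sum_{k=1}^Ka(f_k)s_k$, where $s_k\in\mathbb C^{1\times L}$, plus noise of energy at most $\nu$. Its columns are called snapshots. Atomic norm minimization (ANM) estimates the frequencies without a grid [2], [3]. To improve its sparsity and resolution, Yang and Xie [1] introduced a log-det metric and the RAM algorithm, which solves weighted ANM problems with changing weights.

Each of these problems has a matrix inequality of order $N+L$, and $L$ is often large. The $\ell_1$-SVD method [4] keeps $K$ singular vectors of $Y$, which alters the problem. In contrast, [1, Proposition 1] replaces $Y$ by a matrix with $\operatorname{rank}Y\le M$ columns and leaves the Toeplitz solution unchanged for every weight. This reduction has been reused in later work [5], [6], and the dependence on $YY^H$ alone also underlies [7]. On symmetric arrays it is classical to pass to the forward-backward covariance and to real arithmetic [8], [9]. In numerical linear algebra, $O(k/\delta)$ columns are known to preserve the fitting cost of all subspaces of dimension $k$ [10], [11]. That bound gives no saving here, because the Toeplitz variable may have any rank.

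In this paper we ask for the least number $\ell$ of columns of a matrix $Z$ that can stand in for $Y$. The matrix $Z$ may depend on $Y$ in any way. As in [1], it must serve all weights simultaneously. Our results are the following.

1. **Exact reduction.** We classify the exact reductions on every linear array (Theorem 1). On asymmetric arrays the result of [1] cannot be improved by even one column. On symmetric arrays, full-rank data need exactly $\lceil M/2\rceil$ columns.
2. **Approximate reduction.** Suppose that $\nu$ may be perturbed by $\delta\|Y\|_F^2$. If $\Omega$ consists of $h$ segments of consecutive positions, then $O(h\delta^{-1}\log^2M)$ columns suffice (Theorem 2). For fixed $\delta$, $O(\sqrt{M\log N})$ columns suffice on every array (Theorem 3). Neither bound involves the number or the separation of the sources.
3. **Lower bounds.** For $\delta\le1/4$, order $h/\delta$ columns are necessary when the segments are identical, equally spaced and sufficiently long. For $\delta<1/6$, some arrays with $N=M+O(\sqrt M)$ need more than $\sqrt{M/3}$ columns (Theorem 4 and Corollary 1).

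Several of our tools are borrowed. The low numerical rank of off-diagonal blocks of Toeplitz-like matrices in the Fourier basis is known from fast solvers [12] and was quantified in [13]. The partition into separated blocks is that of the fast multipole method [14]. Treating leading and trailing singular vectors separately follows [10], [11], and Theorem 3 uses spectral sparsification [15], [16]. Theorem 1 shows that all linear relations among the entries of certain inverse matrices come from symmetry. The analogous question for coloured graphical models was studied in [17].

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The cone of $N\times N$ positive semidefinite (PSD) Toeplitz matrices is $\mathcal T$. For $T\in\mathcal T$, $T_\Omega$ is the principal submatrix on $\Omega$; for signals the subscript selects rows. A bar denotes complex conjugation, and $J$ reverses the order of coordinates. The set $\mathbb E_n=\{q\in\mathbb C^n:J\bar q=q\}$ is a real space of dimension $n$ on which the inner product is real.

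Section II defines the error of a reduction. Section III treats exact reductions. Sections IV and V give upper and lower bounds for approximate ones, and Section VI concludes.

## II. Preliminary Formulations and the Error of a Reduction

For PSD $T$, read $\operatorname{tr}(X^HT^{-1}X)$ as $\min\{\|C\|_F^2:T^{1/2}C=X\}$, which may be $+\infty$. The data enter the problems of [1] only through
$$g_Y(T,\nu)=\min\{\operatorname{tr}(X^HT^{-1}X):\|X_\Omega-Y\|_F^2\le\nu\}.$$
The log-det problem minimizes $\ln\det(T+\epsilon I)+g_Y(T,\nu)$ over $\mathcal T$. An iteration of RAM with weight $W\succ0$ solves
$$V_Y(W,\nu)=\min_{T\in\mathcal T}\ \operatorname{tr}(WT)+g_Y(T,\nu).\tag{1}$$
ANM is the case $W=I$. The frequencies are read from a decomposition $T=\sum_kp_ka(f_k)a(f_k)^H$ with $p_k\ge0$, which every $T\in\mathcal T$ admits.

We measure a reduction by the change of noise budget that compensates for it.

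**Definition 1.** The error $d(Y,Z)$ is the infimum of all $\Delta\ge0$ such that
$$V_Z(W,\nu+\Delta)\le V_Y(W,\nu),\qquad V_Y(W,\nu+\Delta)\le V_Z(W,\nu)$$
for all $W\succ0$ and $\nu\ge0$.

Let $\phi_Y(T)=\operatorname{tr}\big(Y^H(I+T_\Omega)^{-1}Y\big)$, and let $\mathcal K$ be the closure of $\{(I+T_\Omega)^{-1}:T\in\mathcal T\}$.

**Lemma 1.** We have
$$g_Y(T,\nu)=\sup_{s\ge0}\ s\,[\phi_Y(sT)-\nu],\tag{2}$$
$$d(Y,Z)=\max_{A\in\mathcal K}\big|\operatorname{tr}\big(A(YY^H-ZZ^H)\big)\big|.\tag{3}$$
If $d(Y,Z)\le\Delta$, then $g_Z(T,\nu+\Delta)\le g_Y(T,\nu)$ for all $T\in\mathcal T$ and $\nu\ge0$.

*Proof:* See Appendix A.

**Remark 1.** Suppose that $d(Y,Z)\le\Delta$ and that $T^*$ minimizes $P(T)+g_Z(T,\nu+\Delta)$ over $\mathcal T$. Here $P$ is any penalty, such as the weighted trace or the log-det. Applying Lemma 1 twice gives
$$P(T^*)+g_Y(T^*,\nu+2\Delta)\le\inf_{T\in\mathcal T}\ P(T)+g_Y(T,\nu).\tag{4}$$
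So the solution for the reduced data is as good as the original optimum, at the price of $2\Delta$ in the noise budget.

**Remark 2.** Take $T=t\sum_ka(f_k)a(f_k)^H$ and let $t\to\infty$. This shows that $\mathcal K$ contains the projector onto the orthogonal complement of any finite set of vectors $a_\Omega(f_k)$. Hence $d(Y,Z)$ also bounds the change in the least squares residual of every set of frequencies.

**Remark 3.** Nothing changes if $W$ is restricted to the RAM form $(T_0+\epsilon I)^{-1}$, with $T_0\in\mathcal T$ and $\epsilon>0$ fixed. Indeed, as in [18], let $S$ minimize $\operatorname{tr}(WS)-\ln\det S$ over positive definite Toeplitz matrices. Then $\operatorname{tr}(WT)=\operatorname{tr}(S^{-1}T)$ on $\mathcal T$. For large $c$ we have $cS-\epsilon I\in\mathcal T$, and dividing $W$ by $c$ merely rescales (1). Our lower bounds thus concern the RAM update from an arbitrary iterate. They do not concern one prescribed trajectory.

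## III. Exact Reduction on an Arbitrary Linear Array

Call $\Omega$ *symmetric* if it is invariant under $t\mapsto\min\Omega+\max\Omega-t$. The forward-backward average of a matrix $R$ is $\mathcal F(R)=\frac12(R+J\bar RJ)$.

**Theorem 1.** Fix $\nu$ with $0\le\nu<\|Y\|_F^2$. For $Z\in\mathbb C^{M\times\ell}$ the following are equivalent:

1. For every $W\succ0$, the problems (1) with data $Y$ and $Z$ have a common minimizer.
2. $V_Y(W,\nu)=V_Z(W,\nu)$ for every $W\succ0$.
3. $d(Y,Z)=0$.
4. $ZZ^H=YY^H$ if $\Omega$ is not symmetric, and $\mathcal F(ZZ^H)=\mathcal F(YY^H)$ if it is.

The least number of columns of such a $Z$ is $\operatorname{rank}Y$ if $\Omega$ is not symmetric, and $\lceil\frac12\operatorname{rank}[Y,\ J\bar Y]\rceil$ if it is.

*Proof:* See Appendix B.

That condition 4 is sufficient is the observation of [1] combined with the symmetry used in [8], [9]. The new part is its necessity. For example, deleting one interior, off-centre sensor from a uniform array raises the requirement for full-rank data from about half the number of sensors to all of them.

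**Remark 4.** Let the snapshots be independent circular Gaussian vectors with covariance $T_\Omega$, where $T$ is an unknown positive definite Toeplitz matrix. The likelihood ratio of two samples $Y,Z$ of equal size is $\exp\{-\operatorname{tr}(T_\Omega^{-1}(YY^H-ZZ^H))\}$. By scaling $T$, this ratio is constant only if it equals 1. Theorem 1 with $\nu=0$ therefore identifies the minimal sufficient statistic. It is $\mathcal F(YY^H)$ on a symmetric array and $YY^H$ on every other array, however redundant its lags are.

## IV. Approximate Reduction

Let $\tau_k=\sum_{j>k}\sigma_j(Y)^2$, where the singular values are in decreasing order. The *$r$-split* of a matrix $F$ is the decomposition $FF^H=BB^H+CC^H$ obtained from the SVD. Here $B$ holds the $r$ leading left singular vectors, scaled by their singular values and padded with zero columns if needed, and $C$ holds the remaining scaled vectors. Clearly
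$$\|C\|^2\le\|B\|_F^2/r.\tag{5}$$

### A. A Deterministic Subband Algorithm

A *segment* of $\Omega$ is a maximal set of consecutive positions in it. When there are few segments, distinct frequency bands interact weakly in (3), so they can share the same snapshots.

Let $D=\lceil\log_2M\rceil$ and $\Phi_{xj}=M^{-1/2}e^{i2\pi xj/M}$ for $0\le x,j<M$. The *arcs of level $s$* are the sets $[j2^{-s},(j+1)2^{-s})$ on the circle $[0,1)$. Row $x$ belongs to an arc if $x/M$ does. Given integers $k\ge0$ and $r\ge1$, proceed as follows.

1. Take the $k$-split $YY^H=Y_0Y_0^H+Y_1Y_1^H$, and put $F_{[0,1)}=\Phi Y_1$.
2. For $s=0,\dots,D$ and each arc $Q$ of level $s$, take the $r$-split $F_QF_Q^H=B_QB_Q^H+C_QC_Q^H$. For each half $Q'$ of $Q$, let $F_{Q'}$ consist of the rows of $C_Q$ in $Q'$.
3. Stack the matrices $B_Q$ of level $s$ vertically into $Z_s\in\mathbb C^{M\times r}$. Output $Z=[Y_0,\Phi^HZ_0,\dots,\Phi^HZ_D]$.

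**Theorem 2.** If $\Omega$ has $h$ segments, then $Z$ has $k+r(D+1)$ columns and
$$d(Y,Z)\le\frac{72\,hD}{r}\,\tau_k.$$

*Proof:* See Appendix C.

### B. A Randomized Algorithm for Every Array

Take the $(k+r)$-split $YY^H=BB^H+CC^H$. Output $Z=[B,\ C\Gamma]$, where $\Gamma$ has $r$ columns of independent circular Gaussian entries of variance $1/r$. Thus $Z$ has $k+2r$ columns.

**Theorem 3.** There is an absolute constant $c_0$ such that, for every $\Omega$, $Y$ and $0<\delta\le1$, the condition
$$r\ge c_0\,\delta^{-2}\sqrt{M\ln(N/\delta)}$$
implies $d(Y,Z)\le\delta\tau_k$ with probability at least $1-e^{-M}$.

*Proof:* See Appendix D.

**Remark 5.** With $K$ sources and noise of energy at most $\nu$, we have $\tau_k\le\nu$ for all $k\ge K$. On a uniform array, $K+O(\delta^{-1}\log^2M)$ snapshots therefore give (4) with the budget $(1+2\delta)\nu$, at any signal-to-noise ratio. We have not optimized the constants, and these guarantees improve on $M$ only for large arrays.

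## V. Lower Bounds for Approximate Reduction

**Theorem 4.** Let $\ell\ge1$. In each case below there is a nonzero $Y$ for which the bound holds for all $Z\in\mathbb C^{M\times\ell}$.

1. If $\Omega=\{0,\dots,M-1\}$ and $M\ge4\ell+2$, then
$$d(Y,Z)\ge\frac{\|Y\|_F^2}{85\,\ell}.$$
2. If $\Omega=\{t+Gj:0\le t<m,\ 0\le j<h\}$ with $h\ge2$ and $G>m\ge2\ell+h-1$, then
$$d(Y,Z)\ge\frac{h-1}{2(2\ell+h-1)}\,\|Y\|_F^2.$$

*Proof:* See Appendix E.

In the second case the gaps create linear dependencies among steering vectors. Perturbing the dependent frequencies turns each dependency into a freely chosen test of the data.

For $0<\delta\le1$, let $\ell_\Omega(\delta)$ be the least $\ell\ge1$ such that every $Y$ admits a $Z$ with $\ell$ columns and $d(Y,Z)\le\delta\|Y\|_F^2$.

**Corollary 1.**

1. On a uniform array,
$$\min\Big\{\frac1{85\delta},\frac{M-2}4\Big\}\le\ell_\Omega(\delta)=O(\delta^{-1}\log^2M).$$
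2. On $h\ge2$ equally spaced segments of length $m$, and for $\delta\le1/4$,
$$\min\Big\{\frac{h-1}{8\delta},\frac{m-h+1}2\Big\}\le\ell_\Omega(\delta)=O(h\delta^{-1}\log^2M).$$
3. Fix $\delta<1/6$. Every array has $\ell_\Omega(\delta)=O(\sqrt{M\log N})$. For each $h\ge2$ there is an array with $M=3h(h-1)$, $N=M+h-1$ and $\ell_\Omega(\delta)>\sqrt{M/3}$.

*Proof:* The upper bounds are Theorems 2 and 3 with $k=0$. The first two lower bounds are rearrangements of Theorem 4. For the third, take $\ell=h-1$, $m=3(h-1)$ and $G=m+1$. The error is then at least $\|Y\|_F^2/6$, so $\ell_\Omega(\delta)\ge h>\sqrt{M/3}$. ∎

One might hope to keep the noise budget fixed and to accept a relative error in the optimal value instead. In the noiseless case, on a uniform array, this gains essentially nothing over Theorem 1 in the worst case.

**Proposition 1.** Let $M=N$ and $2\ell<M-2$. There is a $Y$ such that no $Z\in\mathbb C^{M\times\ell}$ and no finite $c\ge1$ satisfy
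$$c^{-1}V_Y(W,0)\le V_Z(W,0)\le c\,V_Y(W,0)\quad\text{for all }W\succ0.$$

*Proof:* See Appendix F.

## VI. Conclusion

Among exact reductions valid for all weights, that of Yang and Xie is optimal on asymmetric arrays and within a factor of two on symmetric ones. Once the noise budget may move by a small fixed fraction of the data energy, polylogarithmically many snapshots suffice on a uniform array. Over arrays of polynomial aperture the worst case is then $\sqrt M$, up to a factor $O(\sqrt{\log M})$. We have not determined whether the logarithms in Theorem 2 are needed, nor the best dependence on $\delta$ in Theorem 3.

## Appendix

Throughout, $E=YY^H-ZZ^H$.

### A. Proof of Lemma 1

For $s\ge0$, the ridge regression formula gives
$$\inf_{\nu\ge0}\,[g_Y(T,\nu)+s\nu]=\min_C\ \|C\|_F^2+s\|(T^{1/2}C)_\Omega-Y\|_F^2=s\phi_Y(sT).\tag{6}$$
The function $g_Y(T,\cdot)$ is convex, nonincreasing and lower semicontinuous, and it vanishes for large $\nu$. So (2) follows by biconjugation. By (2), $g_Y$ is convex and nonincreasing in $T$ on the PSD cone, as is $\phi_Y$.

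We next record a comparison principle. Let $F$ be convex and nonincreasing on the PSD cone and finite on its interior. Suppose that for some function $F'$ and all $W\succ0$,
$$\inf_{T\in\mathcal T}[\operatorname{tr}(WT)+F(T)]\le\inf_{T\in\mathcal T}[\operatorname{tr}(WT)+F'(T)]+\Delta.\tag{7}$$
Then $F(T_0)\le F'(T_0)+\Delta$ for every positive definite $T_0\in\mathcal T$.

To see this, let $-W_0$ be a subgradient of $F$ at $T_0$. Monotonicity gives $W_0\succeq0$. For $W=W_0+\kappa I$ with $\kappa>0$, the left side of (7) is at least $\operatorname{tr}(W_0T_0)+F(T_0)$. The right side is at most $\operatorname{tr}(WT_0)+F'(T_0)+\Delta$. Now let $\kappa\to0$.

Suppose that $\Delta$ is admissible in Definition 1. Then
$$\inf_{\nu\ge0}[V_Y(W,\nu)+\nu]\le\inf_{\nu\ge0}[V_Z(W,\nu)+\nu]+\Delta.$$
By (6) with $s=1$, this is (7) for $F=\phi_Y$ and $F'=\phi_Z$. By symmetry and continuity, $|\phi_Y-\phi_Z|\le\Delta$ on $\mathcal T$.

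Conversely, this bound and (2) give $g_Z(T,\nu+\Delta)\le g_Y(T,\nu)$, and the same with $Y$ and $Z$ exchanged. So $\Delta$ is admissible. This proves (3) and the last assertion. ∎

### B. Proof of Theorem 1

If $\Omega$ is symmetric, every $A\in\mathcal K$ satisfies $J\bar AJ=A$, so $\operatorname{tr}(AE)=\operatorname{tr}(A\mathcal F(E))$. Hence condition 4 implies condition 3 on every array. Condition 3 gives $g_Y=g_Z$ by Lemma 1, and so implies condition 1. Since $g_Y(cT,\nu)=g_Y(T,\nu)/c$, a minimizer $T^*$ of (1) satisfies $V_Y(W,\nu)=2\operatorname{tr}(WT^*)$. Thus condition 1 implies condition 2. We now derive condition 4 from condition 2.

*Step 1: We show that $\operatorname{tr}(ES_\Omega^{-1})=0$ for all Hermitian Toeplitz $S$ near $I$.*

By the comparison principle, $g_Y(T,\nu)=g_Z(T,\nu)$ for all positive definite $T\in\mathcal T$. If $\nu=0$, this is the claim.

Let $\nu>0$. Since $g_Y(I,\nu)>0$, we also have $\nu<\|Z\|_F^2$. Put $\lambda=\sqrt\nu/\|S_\Omega^{-1}Y\|_F$ and $T=S-\lambda I$. At $S=I$ we have $\lambda<1$, so $T\succ0$ for $S$ near $I$. The function of $s$ in (2) is concave. Its derivative $\|(I+sT_\Omega)^{-1}Y\|_F^2-\nu$ vanishes at $s=1/\lambda$. Therefore
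$$\operatorname{tr}(Y^HS_\Omega^{-1}Y)-\frac\nu\lambda=g_Y(T,\nu)=g_Z(T,\nu)\ge\operatorname{tr}(Z^HS_\Omega^{-1}Z)-\frac\nu\lambda.$$
Exchanging $Y$ and $Z$ proves the claim.

*Step 2: We translate this into a statement on walks.*

Shift $\Omega$ so that $\min\Omega=0$, and let $n=\max\Omega$. Index $E$ by $\Omega^2$ and extend it by zero to $\mathbb Z^2$. For $t\in\mathbb Z$, let $U_t$ map the coordinate vector $e_a$ to $e_{a+t}$ if $a+t\in\Omega$, and to $0$ otherwise.

Expanding the identity of Step 1 around $I$ gives $\operatorname{tr}(EH^k)=0$ for all $k$ and all Hermitian $H$ in the span of the $U_t$. This span is the complexification of its Hermitian part, so the polynomial identity holds on all of it. Take $H=\sum_{j=1}^kx_jU_{t_j}$ and extract the coefficient of $x_1\cdots x_k$. For any integers $t_1,\dots,t_k$ we obtain
$$\sum E_{\text{start},\,\text{end}}=0.\tag{8}$$
The sum runs over all $k!$ orders of the steps $t_j$ and all walks within $\Omega$ that take the steps in that order.

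*Step 3: We apply (8) with at most four steps.*

Fix an integer $w\ge0$ and put $c(\alpha)=E_{\alpha,\alpha-w}$. We use one step equal to $n$ and further steps that sum to $-(n+w)$. The step $n$ can only lead from $0$ to $n$.

Consider the orders in which this step is first or last. For $w>0$ they contribute nothing, since $c(0)=c(n+w)=0$. For $w=0$ they contribute $c(0)+c(n)$ times the number of orders in which the other steps lead from $n$ to $0$ within $\Omega$. The two steps $n,-n$ give $c(0)+c(n)=0$. So these orders can always be ignored.

The steps $n,-\alpha,-\beta$ with $\alpha+\beta=n+w$ now give
$$c(\alpha)=-c(n+w-\alpha)\quad\text{for all }\alpha\in\mathbb Z.\tag{9}$$
Since $E$ is Hermitian, this says that $E_{ab}=-E_{n-b,n-a}$ for all $a,b$. For symmetric $\Omega$ it is the desired identity $\mathcal F(E)=0$.

Suppose that $\Omega$ is not symmetric. Then $\chi(t)=1_\Omega(n-t)-1_\Omega(t)$ is not identically zero, and $\chi(n-t)=-\chi(t)$. If $c(t)\ne0$, then (9) shows that both $t$ and $n-t$ lie in $\Omega$. So $c$ and $\chi$ have disjoint supports.

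Use the steps $n,-\alpha,-\beta,-\gamma$ with $\alpha+\beta+\gamma=n+w$. The order $(-\alpha,n,-\beta,-\gamma)$ contributes $c(\alpha)1_\Omega(n-\beta)$. By (9), the reverse order contributes $-c(\alpha)1_\Omega(\beta)$. Summing over the permutations of $\alpha,\beta,\gamma$ gives
$$c(\alpha)[\chi(\beta)+\chi(\gamma)]+c(\beta)[\chi(\alpha)+\chi(\gamma)]+c(\gamma)[\chi(\alpha)+\chi(\beta)]=0.\tag{10}$$

Assume that $c\not\equiv0$, which forces $w\le n$. Let $\alpha$ and $\beta$ be the largest points of the supports of $c$ and $\chi$, and let $\gamma=n+w-\alpha-\beta$. The two antisymmetries give $\alpha>(n+w)/2\ge w$ and $\beta>0$. Hence
$$c(\beta)=0,\qquad c(\gamma)=-c(\alpha+\beta)=0,\qquad\chi(\gamma)=-\chi(\beta+\alpha-w)=0.$$
Then (10) reads $c(\alpha)\chi(\beta)=0$, a contradiction. So $c\equiv0$ for every $w\ge0$, and $E=0$.

*Step 4: We count the columns.*

The asymmetric case is immediate. In the symmetric case, let $\rho=\operatorname{rank}\mathcal F(YY^H)=\operatorname{rank}[Y,J\bar Y]$. Condition 4 forces $\rho\le2\ell$.

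Conversely, $\mathcal F(YY^H)$ is PSD and maps $\mathbb E_M$ to itself. So it equals $\sum_{j=1}^\rho x_jx_j^H$ with $x_j\in\mathbb E_M$. Put $x_{\rho+1}=0$. The $\lceil\rho/2\rceil$ columns $x_{2j-1}+ix_{2j}$ form a matrix $Z$ that satisfies condition 4. ∎

### C. Proof of Theorem 2

Fix $A=(I+T_\Omega)^{-1}$, and let $S$ be the cyclic shift of $\mathbb C^M$. The matrix $T_\Omega-ST_\Omega S^H$ vanishes outside the rows and columns of the $h$ sensors that begin a segment. Hence $SA-AS=A(T_\Omega S-ST_\Omega)A$ has rank at most $2h$. From now on we conjugate by $\Phi$, so that $S=\operatorname{diag}(e^{i2\pi x/M})$.

*Step 1: Separated blocks have bounded nuclear norm.*

Two arcs of the same level are *neighbours* if they are equal or adjacent. They are *partners* if they are not neighbours but their parents are. An arc has at most three partners. Two distinct rows lie in neighbouring arcs at level 1 but not at level $D+1$. So each ordered pair of distinct rows lies in exactly one pair of partners, whose level is among $2,\dots,D+1$.

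Let $P,P'$ be partners of length $u\le1/4$, and let $X=A_{PP'}$ be the corresponding block. Let $S_P,S_{P'}$ be the diagonal blocks of $S$, and let $\zeta$ be the point of the unit circle at the centre of $P$. Then
$$\|S_P-\zeta I\|\,\|(S_{P'}-\zeta I)^{-1}\|\le\frac{\sin(\pi u/2)}{\sin(3\pi u/2)}\le\frac12.$$
Put $X'=(S_P-\zeta I)X(S_{P'}-\zeta I)^{-1}$. The difference
$$X'-X=(S_PX-XS_{P'})(S_{P'}-\zeta I)^{-1}$$
has rank at most $2h$. Since $X$ is a block of $A-I/2$, we have $\|X\|\le1/2$ and $\|X'-X\|\le3/4$. Thus $\|X\|_*\le3h/2+\|X\|_*/2$, that is,
$$\|A_{PP'}\|_*\le3h.\tag{11}$$

*Step 2: Distinct arcs interact weakly.*

Let $H$ be any matrix with $M$ rows, and let $H_Q$ denote its rows in the arc $Q$. We claim that for each level $s$,
$$\Big|\sum_{Q\ne Q'}\operatorname{tr}(H_Q^HA_{QQ'}H_{Q'})\Big|\le18hD\sum_Q\|H_Q\|^2,\tag{12}$$
where $Q,Q'$ range over the arcs of level $s$.

The left sum splits over the ordered partners $(P,P')$ that do not lie in a common arc of level $s$. By (11), each contributes at most $3h\|H_P\|\|H_{P'}\|$. This family of pairs is symmetric, so the total is at most $3h\sum_{(P,P')}\|H_P\|^2$.

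At a level $t\le s$, we have $\|H_P\|^2\le\sum_{Q\subset P}\|H_Q\|^2$, and $P$ has at most three partners. At a level $t>s$, each $Q$ has at most six pairs with $P\subset Q$ and $P'\not\subset Q$, namely three across each endpoint. For these pairs $\|H_P\|\le\|H_Q\|$. So each of the $D$ levels contributes at most $18h\sum_Q\|H_Q\|^2$, which proves (12).

*Step 3: We sum the errors.*

An arc of level $D$ contains at most one row, so $C_Q=0$ there. Unfolding the recursion shows that $\sum_Q\|B_Q\|_F^2=\tau_k$, the sum being over all levels.

It also shows that $F_{[0,1)}F_{[0,1)}^H$ is the sum of all diagonal blocks $B_QB_Q^H$ and of the parts of the matrices $C_QC_Q^H$ that couple the two halves of $Q$. Likewise, $\sum_sZ_sZ_s^H$ is the sum of the same diagonal blocks and of the parts of $Z_sZ_s^H$, $s\ge1$, that couple distinct arcs of level $s$. Only the coupling parts remain in $E$.

By (12), the part of $C_QC_Q^H$ contributes at most $36hD\|C_Q\|^2$ to $|\operatorname{tr}(AE)|$. Each half $Q'$ of $Q$ satisfies $\|B_{Q'}\|\le\|C_Q\|$. So, again by (12), the parts of all the $Z_sZ_s^H$ together contribute at most $36hD\sum_Q\|C_Q\|^2$. With (5),
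$$|\operatorname{tr}(AE)|\le72hD\sum_Q\|C_Q\|^2\le\frac{72hD}r\,\tau_k.$$
The theorem follows from (3). ∎

### D. Proof of Theorem 3

We use two published results.

* **Sparsification** ([16], extending [15]). Let $R=\sum_jR_j$ be a finite sum of real PSD matrices of order $n$, and let $0<\varepsilon<1$. There are $y_j\ge0$, of which $O(n/\varepsilon^2)$ are nonzero, with $R\preceq\sum_jy_jR_j\preceq(1+\varepsilon)R$. The Hermitian case follows by passing to real matrices of order $2n$.
* **Sign patterns** (a consequence of [19, Theorem 6.2.1]). A family of $q$ real polynomials of degree at most $b$ in $v\ge2$ variables has at most $(50bq)^v$ sign patterns.

Let $\varepsilon=\delta/7$. We first build a net for the matrices $(I+T_\Omega)^{-1}$.

Sparsifying a decomposition of $T$ gives $T'=\sum_{j\le n_0}p_ja(f_j)a(f_j)^H$ with $n_0=O(M/\varepsilon^2)$ and $T_\Omega\preceq T'_\Omega\preceq(1+\varepsilon)T_\Omega$. Consequently
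$$\|(I+T_\Omega)^{-1}-(I+T'_\Omega)^{-1}\|\le\varepsilon.$$
The entries of $T'_\Omega$ are polynomials of degree at most $N$ in the $3n_0$ real variables $p_j$, $\cos2\pi f_j$ and $\sin2\pi f_j$. By Cramer's rule, the real and imaginary parts of the entries of $(I+T'_\Omega)^{-1}$ are ratios of polynomials of degree at most $MN$. They lie in $[-1,1]$, and their common denominator is positive.

Compare each ratio with the points of a grid of spacing at most $\varepsilon/(2M)$ in $[-1,1]$. The outcomes are the signs of $O(M^3/\varepsilon)$ polynomials. Two inverses with the same sign pattern differ by at most $\varepsilon$ in norm. Choose one inverse for each pattern that occurs, and add $I$. We obtain a set $\mathcal N\subset\mathcal K$ that approximates every $(I+T_\Omega)^{-1}$ within $2\varepsilon$, with
$$\ln|\mathcal N|=O\big(M\varepsilon^{-2}\ln(N/\varepsilon)\big).$$

We may assume $\tau=\tau_k>0$. We have $\|C\|_F^2\le\tau$ and $\|C\|^2\le\tau/r$. For $A\in\mathcal N$, the variable $\operatorname{tr}(\Gamma^HC^HAC\Gamma)$ has mean $\operatorname{tr}(C^HAC)$. It is a weighted sum of independent standard exponential variables $\xi$. The weights are nonnegative, are at most $\tau/r^2$, and have sum at most $\tau$.

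The logarithmic moment generating function of $\xi-1$ is at most $t^2$ for $|t|\le1/2$. Chernoff's bound with parameter $\pm\varepsilon r^2/(2\tau)$ therefore gives
$$\Pr\{|\operatorname{tr}(AE)|>\varepsilon\tau\}\le2e^{-\varepsilon^2r^2/4}.$$
If $c_0$ is large enough, none of these events occurs with probability at least $1-e^{-M}$. In that case the choice $A=I$ gives $\|E\|_*\le\|C\|_F^2+\|C\Gamma\|_F^2\le3\tau$. Hence
$$d(Y,Z)\le\varepsilon\tau+2\varepsilon\cdot3\tau=\delta\tau.\qquad∎$$

### E. Proof of Theorem 4

For $f\in\mathbb R$, let
$$b_n(f)=\big(e^{i\pi(2t-n+1)f}\big)_{t=0}^{n-1}\in\mathbb E_n$$
be the centred steering vector of length $n$.

*Case 1.* Choose $m\in\{4\ell,4\ell+1\}$ with the parity of $M$, so that $m\le M-2$. Let the columns of $Y$ be the $m$ central coordinate vectors. Regard $\mathbb E_m$ as the subspace of $\mathbb E_M$ supported on these coordinates.

Given $Z$, the real space $\{q\in\mathbb E_m:Z^Hq=0\}$ has dimension at least $m-2\ell\ge m/2$. The function $\tilde q(f)=b_M(f)^Hq$ is real. In this space consider the bounded polytope
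$$|\tilde q(j/2m)|\le1,\qquad0\le j<2m,$$
and let $q$ be a vertex. At least $m/2$ of these samples have modulus 1, so Parseval's identity gives $\|q\|^2\ge1/4$.

Bernstein's inequality gives $\|\tilde q''\|_\infty\le\pi^2m^2\|\tilde q\|_\infty$. A maximum point of the 1-periodic function $|\tilde q|$ lies within $1/(4m)$ of a sample. Taylor's formula at that point yields $(1-\pi^2/32)\|\tilde q\|_\infty\le1$, and so $\|\tilde q\|_\infty<2$.

Let $p_0=e_0+e_{M-1}$, so that $b_M(f)^Hp_0=2\cos\pi(M-1)f$. For each $p\in\{p_0,\,p_0+q,\,p_0-q\}$, the function $b_M(f)^Hp$ alternates in sign at the points $j/(M-1)$, $0\le j\le M-1$. So it has $M-1$ distinct zeros in $(0,1)$, and the steering vectors at these zeros span $p^\perp$. By Remark 2 and (3), $|p^HEp|\le d(Y,Z)\|p\|^2$. Therefore
$$\begin{aligned}2\|q\|^2=2q^HEq&=(p_0+q)^HE(p_0+q)+(p_0-q)^HE(p_0-q)-2p_0^HEp_0\\&\le(8+2\|q\|^2)\,d(Y,Z).\end{aligned}$$
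Thus $d(Y,Z)\ge1/17$, while $\|Y\|_F^2=m\le5\ell$.

*Case 2.* Up to a unimodular factor, $a_\Omega(f)=b_h(Gf)\otimes b_m(f)$. Let $\omega=b_h(0)/\sqrt h$. The vectors $b_h(k/h)$, $1\le k<h$, form a basis of $\omega^\perp$. Moreover $\omega^Hb_h'(k/h)\ne0$, because the Dirichlet kernel has simple zeros.

Let $U$ have $2\ell+h-1$ orthonormal columns in $\mathbb E_m$, and put $Y=\omega\otimes U$. Given $Z$, the equation $Z^H(\omega\otimes x)=0$ imposes $2\ell$ real conditions on $x$. So it has orthonormal solutions $x_1,\dots,x_{h-1}$ in the real span of the columns of $U$. Put $\Pi=\sum_kx_kx_k^H$. We claim that
$$A_0=\omega\omega^H\otimes I\quad\text{and}\quad A_1=\omega\omega^H\otimes(I-\Pi)$$
both belong to $\mathcal K$. Granting this, (3) gives
$$2d(Y,Z)\ge\operatorname{tr}\big((A_0-A_1)E\big)=h-1,$$
and the bound follows from $\|Y\|_F^2=2\ell+h-1$.

To prove the claim, let $f_{kj}=(j+k/h)/G$ for $1\le k<h$ and $0\le j\le m$. These are distinct points of $(0,1)$, since $G>m$. The vector
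$$v_{kj}(s)=b_h(k/h+Gs)\otimes b_m(f_{kj}+s)$$
is a unimodular multiple of $a_\Omega(f_{kj}+s)$. For fixed $k$, any $m$ of the $m+1$ vectors $b_m(f_{kj})$ form a basis of $\mathbb C^m$ and a real basis of $\mathbb E_m$. So the $v_{kj}(0)$ span $\omega^\perp\otimes\mathbb C^m$, and $A_0\in\mathcal K$ by Remark 2.

For the same reason there are real numbers $\gamma_{kj}\ne0$ and $t_{kj}$ with
$$\sum_j\gamma_{kj}b_m(f_{kj})=0,\qquad\sum_j\gamma_{kj}t_{kj}b_m(f_{kj})=x_k.$$
Consider the span of all the vectors $v_{kj}(\varepsilon t_{kj})$. For each $k$, we may replace the vector with $j=0$ by $\varepsilon^{-1}\sum_j\gamma_{kj}v_{kj}(\varepsilon t_{kj})$ without changing the span. As $\varepsilon\to0$, the new vector tends to
$$G\,b_h'(k/h)\otimes x_k+b_h(k/h)\otimes\sum_j\gamma_{kj}t_{kj}b_m'(f_{kj}).$$
Modulo $\omega^\perp\otimes\mathbb C^m$, this is a nonzero multiple of $\omega\otimes x_k$. The vectors with $j\ge1$ tend to a basis of $\omega^\perp\otimes\mathbb C^m$.

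All these limits are linearly independent. So the projectors onto the orthogonal complements of the spans converge, and their limit is $A_1$. Each of them lies in $\mathcal K$ by Remark 2, and $\mathcal K$ is closed. ∎

### F. Proof of Proposition 1

Let $p\ne0$ be such that $a(f)^Hp$ has $M-1$ distinct zeros $f_k$ in $[0,1)$. Put $W_\kappa=pp^H+\kappa I$. For any data matrix $X$, the Cauchy–Schwarz inequality gives $V_X(W_\kappa,0)\ge2\|X^Hp\|$. If $X^Hp=0$, the choice $T=\kappa^{-1/2}\sum_ka(f_k)a(f_k)^H$ shows that $V_X(W_\kappa,0)\to0$ as $\kappa\to0$. The inequalities in the proposition would therefore imply, for every such $p$, that
$$Y^Hp=0\iff Z^Hp=0.\tag{13}$$

Let the columns of $Y$ be the $M-2$ central coordinate vectors, and let $p_0$ be as in Appendix E. Then (13) gives $Z^Hp_0=0$. Since $2\ell<M-2$, there is a nonzero $q\in\mathbb E_M$ supported on the central coordinates with $Z^Hq=0$. Scale it so that $\|\tilde q\|_\infty<2$. As in Appendix E, $p=p_0+q$ has the required zeros. But $Z^Hp=0$ and $Y^Hp\ne0$, which contradicts (13). ∎
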